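\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GN}{G_{\mathrm N}}
\newcommand{\GD}{G_{\mathrm D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Identifiability Conditions for Acoustic Feedback Cancellation with Random Stationary Forward Paths and Unbounded Input Model Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To cancel acoustic feedback, the feedback path has to be told apart from the spectrum of the input signal. For stationary linear forward paths, the known identifiability conditions achieve this by comparing the order of the forward path with that of an autoregressive (AR) input model. In this paper, it is determined how far the AR model order can be removed from these conditions. The input is Gaussian with bounded power and with cepstral energy at most $V$, the feedback path has an even length $L_F$, and the loop gain is below one. The forward path is drawn once, from a distribution that may depend on the record length $N$. It is shown that, for a numerator degree $d>L_F$, the feedback path is identifiable uniformly over all such inputs if and only if the forward path is allowed at least $L_F$ poles. With an even number $M<L_F$ of poles, the minimax mean squared error has a floor, which is asymptotic to $(L_F-M)V/d$ as $d$ grows. With an even $M\geq 2L_F$ and $d>M$, the minimax error is asymptotic to $L_FV/(M\ln N)$, and for the even values of $M$ in between this expression is correct within a factor two. The upper bounds are achieved by random all-pass filters with explicit cepstral estimators, and the lower bounds apply to every estimator.
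\end{abstract}

\begin{IEEEkeywords}
Acoustic feedback cancellation, Identifiability conditions, All-pass filters, Cepstrum, Minimax lower bounds
\end{IEEEkeywords}

\section{INTRODUCTION}\label{sec:intro}
\IEEEPARstart{H}{earing} instruments and public address systems replay the sound that they record, and part of the replayed sound returns to the microphone. The resulting loop limits the usable amplification. Adaptive feedback cancellation raises this limit by estimating the feedback path and subtracting its contribution \cite{fifty}. The difficulty is that a peak in the microphone spectrum may be caused either by the loop or by the input signal.

Prediction error methods resolve this ambiguity by imposing an autoregressive (AR) input model with $L_A$ coefficients \cite{hellgren,spriet}. The feedback path is then identifiable if the forward path delay is at least $L_A$ \cite{spriet}. Roebben, van Waterschoot, Wouters and Moonen \cite{roebben} extended this result for the two-channel adaptive feedback canceller (2ch-AFC). If the numerator and denominator of the forward path have lengths $L_{\GN}$ and $L_{\GD}$, and the feedback path and its model have length $L_F$, their condition reads
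\begin{equation}\label{eq:old}
\max(L_{\GN},\,L_{\GD}-L_F+1)>L_A .
\end{equation}
In particular, a stationary all-pass filter can take the place of the time-varying filters of \cite{boukis}. For the standard rational model structures, necessary and sufficient conditions of the same kind are given in \cite{gevers}.

All these order conditions require a bound on the order of the input model, which speech in noise does not supply. Without such a bound, no prescribed linear time-invariant forward path gives identifiability \cite{gustavsson}. Cepstral feedback cancellers \cite{bispo} use no AR model, but they rely on the input cepstrum being small at the lags that follow the forward path delay.

In this paper, it is determined how far $L_A$ can be removed from (\ref{eq:old}). To this end, the forward path is drawn at random and then kept fixed, as is also done in the experiments of \cite{roebben}, although its distribution may here depend on the number of samples $N$. The input is Gaussian, and only its power and its cepstral energy are bounded, the latter by $V$. For an even $L_F$, a loop gain below one, and forward paths with numerator degree $d=L_{\GN}-1$ and $M=L_{\GD}-1$ poles, the following will be shown.
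\begin{itemize}
\item For $d>L_F$, the worst-case mean squared error can be made to vanish as $N\to\infty$ if and only if $L_{\GD}>L_F$. Thus $L_A$ can be replaced by $1$ in the denominator part of (\ref{eq:old}), whereas no numerator length is sufficient by itself.
\item For an even $M<L_F$, the smallest achievable error floor is asymptotic to $(L_F-M)V/d$ as $d\to\infty$. Among finite impulse response (FIR) forward paths, a random pure delay is asymptotically optimal.
\item For an even $M\geq 2L_F$ and $d>M$, the minimax error is asymptotic to $L_FV/(M\ln N)$. For an even $M$ with $L_F\leq M<2L_F$, this holds within a factor two.
\end{itemize}
The idea is that a narrow all-pass resonance leaves a mark on the logarithmic microphone spectrum, from which the feedback path at that frequency can be read. An input can imitate such a mark. If the position and width of the mark are random, however, the input has to spread its cepstral energy over all positions and over about $\ln N$ scales.

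Several ingredients are borrowed. The additivity of input and loop in the cepstrum is used in \cite{bispo}, and interpolation constraints at the zeros of a loop are classical in control \cite{freudenberg}. Independence between a filter and the spectrum of its input is exploited for causal inference in \cite{sic}. The averaging over scales is a form of the Littlewood--Paley identity \cite{garnett}. The lower bounds combine Gaussian priors in the manner of Pinsker \cite{pinsker} with a van Trees inequality along vector fields \cite{gill}.

Section \ref{sec:model} defines the signal model. The forward paths and estimators are constructed in Section \ref{sec:algorithm}. The lower bounds are derived in Section \ref{sec:identifiability}, which leads to Theorems \ref{th:condition} and \ref{th:rate}. The results are discussed in Section \ref{sec:discussion}, and conclusions are drawn in Section \ref{sec:conclusion}.

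\section{SIGNAL MODEL}\label{sec:model}
Filters are written as functions of the delay variable $z=q^{-1}$, such that causal stable filters are analytic in the unit disc. For a filter $U$, the Euclidean norm of its coefficients is $\|U\|$, and its peak gain on the unit circle is $\|U\|_\infty$. The average over $\omega\in[0,2\pi)$ is denoted by $\av{\cdot}$, and $x_+=\max(x,0)$. Throughout,
\[
n=L_F\ \text{is even},\qquad d=L_{\GN}-1,\qquad M=L_{\GD}-1 .
\]

The microphone signal $m[k]$, loudspeaker signal $l[k]$ and input signal $s[k]$ satisfy
\begin{equation}\label{eq:loop}
m=Fl+s,\qquad l=Gm,\qquad s=Hw .
\end{equation}
Herein, the $w[k]$, $k\geq0$, are independent standard normal variables, and all signals are zero for $k<0$. Constants $0<\gamma<1$, $V>0$ and $\Gamma\geq e^V$ are fixed, and the three filters belong to the following sets.
\begin{itemize}
\item $\mathcal F$ contains the real polynomials $F$ of degree below $n$ with $\|F\|_\infty\leq\gamma$. A polynomial of degree below $n$ is identified with its coefficient vector, written $\mathbf f$ in the case of $F$.
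\item $\mathcal G(d,M)$ contains the real rational filters $G=\GN/\GD$ with $\deg\GN\leq d$, $\deg\GD\leq M$, $\GN(0)=0$, $\GD(0)=1$ and $\|G\|_\infty\leq1$, for which $\GD$ has no zeros in $|z|\leq1$.
\item $\mathcal H$ contains the input models
\begin{equation}\label{eq:class}
H=e^{h},\qquad h(z)=\sum_{k\geq1}c_kz^k,\qquad \sum_{k\geq1}c_k^2\leq V,\qquad \|H\|^2\leq\Gamma ,
\end{equation}
with real cepstral coefficients $c_k$.
\end{itemize}
The cepstral energy bound in (\ref{eq:class}) states that the logarithmic spectrum $\ln|H|^2$ has mean square at most $2V$. No model order or smoothness is imposed. A peak forward gain $g$ and a fixed canceller $\hat F_0$ of length $n$ are covered by reading $g(F-\hat F_0)$ for $F$, and the feedback-compensated signal for $m$.

With $X(z)=\sum_k m[k]z^k$ and $W(z)=\sum_k w[k]z^k$, (\ref{eq:loop}) becomes
\begin{equation}\label{eq:chi}
X=e^{\chi}W,\qquad \chi=h-\ln(1-GF)=\sum_{k\geq1}\chi_kz^k .
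\end{equation}

A \emph{scheme} consists of a probability distribution on $\mathcal G(d,M)$ and an estimator $\hat F$. Both may depend on $N$, but not on $F$ or $H$. The forward path is drawn once, independently of $w$. The estimator knows the draw and observes $m[0],\dots,m[N-1]$, from which the loudspeaker signal follows. The minimax error is
\begin{equation}
\Err_N(d,M)=\inf_{\text{schemes}}\ \sup_{F\in\mathcal F,\,H\in\mathcal H}\E\|\hat F-F\|^2 ,
\end{equation}
wherein the expectation is over $G$ and $w$. This error is non-increasing in $N$, $d$ and $M$. Its limit for $N\to\infty$ is denoted by $\Err_\infty(d,M)$, and the feedback path is called \emph{uniformly identifiable} if this limit is zero.

\section{CEPSTRAL IDENTIFICATION WITH ALL-PASS FILTERS}\label{sec:algorithm}
The forward path is defined in Section \ref{sub:forward}. The errors due to the finite record and to the input spectrum are bounded in Sections \ref{sub:cepstrum} and \ref{sub:input}, and the two resulting estimators are analysed in Sections \ref{sub:many} and \ref{sub:few}.

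Let $K=\ln N$, with $N$ sufficiently large. In this section, the constants $C$ and the symbols $O(\cdot)$ and $o(\cdot)$ are uniform in $F$ and $H$, with all parameters other than $N$ fixed. A random quantity $x$ is called \emph{negligible} if $\E\min(1,|x|^2)=O(K^{-2})$. Finite sums and bounded multiples of negligible quantities are negligible.

\subsection{FORWARD PATH}\label{sub:forward}
Let $J\geq1$, and let $p\geq0$ be a continuous $2\pi$-periodic function with $\av{p}=1$ that vanishes near $0$ and near $\pi$. An angle $\omega_1\in[0,2\pi)$ is drawn with density $p(J\omega)/(2\pi)$, and
\[
\omega_j=\omega_1+2\pi(j-1)/J\quad(1\leq j\leq J),\qquad \theta=J\omega_1 .
\]
Modulo $2\pi$, all $\omega_j$ have the same distribution and $J\omega_j=\theta$. The $2J$ points $e^{\pm\ii\omega_j}$ are the roots of $z^J=e^{\pm\ii\theta}$, so their mutual distances are bounded away from zero.

The radii $r_1,\dots,r_J$ are drawn independently of each other and of the angles, with density
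\begin{equation}\label{eq:radii}
\frac{1}{Z(1-r^2)}\quad\text{on}\quad[r_-,r_+]=\left[1-\frac1K,\ 1-\frac{K^6}{N}\right].
\end{equation}
The normalising constant is $Z=(1+o(1))K/2$. With $a_j=r_je^{\ii\omega_j}$, the forward path is the real all-pass filter
\begin{equation}\label{eq:G}
G(z)=z^\alpha\prod_{j\in\mathcal S}B_j(z),\qquad
B_j(z)=\frac{(a_j-z)(\bar a_j-z)}{(1-\bar a_jz)(1-a_jz)} .
\end{equation}
The delay $1\leq\alpha\leq d$ and the set $\mathcal S\subseteq\{1,\dots,J\}$ are specified later, independently of the angles and radii.

Direct calculation gives
\begin{equation}\label{eq:B}
B_j(z)-1=\frac{(r_j^2-1)(1-z^2)}{(1-\bar a_jz)(1-a_jz)},\qquad
(1-r_j^2)B_j'(a_j)=\frac{a_j-\bar a_j}{1-a_j^2} .
\end{equation}
By the separation of the angles, $B_i(a_j)=1+O(1/K)$ for $i\neq j$, and the last fraction equals $-e^{-\ii\omega_j}+O(1/K)$. For $j\in\mathcal S$, $G(a_j)=0$, such that differentiating (\ref{eq:chi}) gives a relation that is exactly linear in $F$,
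\[
\chi'(a_j)=h'(a_j)+G'(a_j)F(a_j).
\]
With $\varepsilon(r,\omega)=(1-r^2)h'(re^{\ii\omega})$, it follows that
\begin{equation}\label{eq:key}
(1-r_j^2)\chi'(a_j)=\varepsilon(r_j,\omega_j)-e^{\ii(\alpha-1)\omega_j}F(e^{\ii\omega_j})+O(1/K).
\end{equation}

\subsection{CEPSTRUM ESTIMATE}\label{sub:cepstrum}
Let $\lambda=K^3/N$, $\rho=1-\lambda$, $\tau=e^{-K^2}$ and $\zeta=\rho e^{\ii\omega}$. The function $\chi$ is estimated from the exponentially windowed microphone signal by
\begin{equation}\label{eq:chihat}
\Lambda(\omega)=\ln\max\Big(\Big|\sum_{k<N}m[k]\zeta^k\Big|,\tau\Big),\qquad
\hat\chi(z)=\av{\frac{2z}{\zeta-z}\,\Lambda(\omega)},\quad|z|<\rho .
\end{equation}
It will be shown that
\begin{equation}\label{eq:negligible}
(1-r_j^2)\big(\hat\chi'(a_j)-\chi'(a_j)\big)\quad\text{and}\quad\hat\chi_k-\chi_k\ \ (k\leq d+n)\quad\text{are negligible.}
\end{equation}

To this end, let $\tilde W(\omega)=\sqrt{1-\rho^2}\,W(\zeta)$, and let $\nu_0$ be the expected logarithm of the modulus of a circular complex normal variable of unit variance. With $\nu=\ln|\tilde W|-\nu_0$ and $\eta=\Lambda-\ln|X(\zeta)|$,
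\begin{equation}\label{eq:split}
\Lambda(\omega)=\Re\chi(\zeta)+\text{constant}+\nu(\omega)+\eta(\omega).
\end{equation}
The kernel in (\ref{eq:chihat}) equals $2\sum_{k\geq1}(z/\zeta)^k$. It maps the first term of (\ref{eq:split}) to $\chi(z)$ and the second to zero, so only $\nu$ and $\eta$ cause errors.

In a first step, $\nu$ is considered. The Gaussian process $\tilde W$ satisfies
\[
\E\,\tilde W(\omega)\overline{\tilde W(\omega')}=\psi(\omega-\omega'),\qquad
\E\,\tilde W(\omega)\tilde W(\omega')=\psi(\omega+\omega'),
\]
with $\psi(\omega)=(1-\rho^2)/(1-\rho^2e^{\ii\omega})$. Since $|\psi(\omega)|\leq C\lambda/(\lambda+|\omega|)$ for $|\omega|\leq\pi$, one has $\av{|\psi|}\leq C\lambda K$ and $\av{|\psi|^2}\leq C\lambda$. Moreover, $\E|\tilde W|^2=1$, and the real or the imaginary part of $\tilde W(\omega)$ has variance at least $1/2$. Hence $\E\nu(\omega)^2\leq C$ for all $\omega$.

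The set $\Omega=\{\omega:|\psi(2\omega)|>1/2\}$ has measure $O(\lambda)$. Outside $\Omega$, the covariance matrix of the real and imaginary parts of $\tilde W(\omega)$ has eigenvalues $(1\pm|\psi(2\omega)|)/2\geq1/4$. Comparison with a circular variable then gives $|\E\nu(\omega)|\leq C|\psi(2\omega)|$. For two jointly Gaussian vectors, the correlation between square-integrable functions of them is at most their largest canonical correlation \cite{kolmogorov}. Therefore, for $\omega,\omega'\notin\Omega$,
\[
|\operatorname{cov}(\nu(\omega),\nu(\omega'))|\leq C\big(|\psi(\omega-\omega')|+|\psi(\omega+\omega')|\big).
\]
The Cauchy--Schwarz inequality is now applied to the contributions of $\Omega$ and of the mean, and Young's convolution inequality to that of the covariance. For every deterministic $\varphi\in L^2$, this yields
\begin{equation}\label{eq:nu}
\E|\av{\varphi\nu}|^2\leq C\lambda K\av{|\varphi|^2}.
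\end{equation}

In a second step, $\eta$ is considered. As $x\mapsto\ln\max(x,\tau)$ has Lipschitz constant $1/\tau$,
\begin{equation}\label{eq:eta0}
|\eta(\omega)|\leq\frac1\tau\sum_{k\geq N}|m[k]|\rho^k+\big(-\ln|X(\zeta)|-K^2\big)_+ .
\end{equation}
For every draw of $G$, $\E|m[k]|\leq\|H/(1-GF)\|\leq\sqrt\Gamma/(1-\gamma)$, so the first term has mean $O(Ne^{K^2-K^3})$. For the second term, $|X(\zeta)|\geq e^{-|h(\zeta)|}|\tilde W|/2$ and $(x-K^2)_+\leq x^2/K^2$. Consequently, for every draw,
\begin{equation}\label{eq:eta}
\E_w|\eta(\omega)|\leq\bar\eta(\omega)=C\big(1+|h(\zeta)|^2\big)/K^2,\qquad\av{\bar\eta}=O(K^{-2}),
\end{equation}
wherein $\bar\eta$ does not depend on the draw.

Finally, the first quantity in (\ref{eq:negligible}) is $\av{\varphi_j(\nu+\eta)}$ with $\varphi_j=2\zeta(1-r_j^2)/(\zeta-a_j)^2$. On $[r_-,r_+]$,
\begin{equation}\label{eq:ratio}
(1-r^2)/(\rho^2-r^2)=1+O(K^{-3}),
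\end{equation}
so $\av{|\varphi_j|}\leq C$ and $|\varphi_j|\leq CN/K^6$. By (\ref{eq:nu}), $\E|\av{\varphi_j\nu}|^2=O(K^{-2})$. Furthermore, $|\varphi_j|$ depends on the angles only through $\omega-\omega_j$, and $\omega_j$ has a bounded density. Hence $\E|\av{\varphi_j\eta}|\leq C\av{\bar\eta}=O(K^{-2})$, which suffices because $\min(1,|x|^2)\leq|x|$. The second quantity in (\ref{eq:negligible}) is treated in the same way, with the bounded kernel $2\zeta^{-k}$. This proves (\ref{eq:negligible}).

By (\ref{eq:key}) and (\ref{eq:negligible}), each section $j\in\mathcal S$ thus provides a measurement of the feedback path at its own frequency,
\begin{equation}\label{eq:Y}
\begin{aligned}
Y_j&=-e^{\ii(1-\alpha)\omega_j}(1-r_j^2)\hat\chi'(a_j)\\
&=F(e^{\ii\omega_j})-e^{\ii(1-\alpha)\omega_j}\varepsilon(r_j,\omega_j)+\text{negligible}.
\end{aligned}
\end{equation}

\subsection{INPUT-INDUCED ERROR}\label{sub:input}
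Three properties of $\varepsilon$ are needed, for which only $\sum_kc_k^2\rho^{2k}\leq V$ is used. Let $\E_r$ denote the expectation over a radius with density (\ref{eq:radii}).

First, by Parseval's identity and (\ref{eq:ratio}),
\begin{equation}\label{eq:e1}
\begin{aligned}
\av{\E_r|\varepsilon|^2}&=\frac1Z\sum_kk^2c_k^2\int_{r_-}^{r_+}(1-r^2)r^{2k-2}\,dr\\
&\leq\frac{1+o(1)}{Z}\sum_kk^2c_k^2\int_0^\rho(\rho^2-r^2)r^{2k-1}\,dr\leq(1+o(1))\frac VK ,
\end{aligned}
\end{equation}
since the last integral equals $\rho^{2k+2}/(2k(k+1))$.

Second, the density (\ref{eq:radii}) cancels the factor $1-r^2$ in $\varepsilon$, such that
\begin{equation}\label{eq:e2}
\E_r\varepsilon=\frac{e^{-\ii\omega}}{Z}\big(h(r_+e^{\ii\omega})-h(r_-e^{\ii\omega})\big),\qquad
\av{|\E_r\varepsilon|^2}\leq\frac{V}{Z^2}=O(K^{-2}).
\end{equation}

Third, for every fixed continuous periodic $\varphi$,
\begin{equation}\label{eq:e3}
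\av{\varphi\,\E_r\varepsilon^2}=o(1/K).
\end{equation}
Indeed, for $\varphi=e^{-\ii k\omega}$ the left-hand side vanishes if $k<0$. If $k\geq0$, it equals $\E_r[(1-r^2)^2r^k]$ times the $k$th coefficient of $(h')^2$, which is $O(K^{-2})$. The general case follows from (\ref{eq:e1}) by approximating $\varphi$ uniformly with trigonometric polynomials.

\subsection{AT LEAST $L_F$ POLES}\label{sub:many}
Let $M\geq n$ be even and $d>M$. The choice $J=M/2$, $\alpha=1$ and $\mathcal S=\{1,\dots,J\}$ gives $G\in\mathcal G(d,M)$. The estimator minimises $\sum_j|Y_j-F(e^{\ii\omega_j})|^2$ over $\mathbf f\in\mathbb R^n$ and projects the result onto the convex set $\mathcal F$.

Let $\mathbf e(\omega)=[1\ e^{\ii\omega}\ \cdots\ e^{\ii(n-1)\omega}]^\top$. Since $n\leq2J$, the normal matrix $A_\theta=\Re\sum_j\bar{\mathbf e}(\omega_j)\mathbf e(\omega_j)^\top$ has entries $J$ on the diagonal, $J\cos\theta$ at distance $J$ from the diagonal, and zero elsewhere. It is invertible on the support of $p$, and the least squares solution is
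\[
\Re\sum_jY_j\mathbf b(\omega_j),\qquad\mathbf b(\omega)=A_{J\omega}^{-1}\bar{\mathbf e}(\omega).
\]
After a permutation, $A_\theta$ consists of $(n-J)_+$ blocks of size two, and of blocks of size one otherwise. Because $|1-e^{-\ii\theta}\cos\theta|=|e^{-\ii\theta}-\cos\theta|=|\sin\theta|$, a block of size two contributes $2/(J\sin\theta)^2$ to $\|\mathbf b\|^2$. A block of size one contributes $1/J^2$. Therefore,
\begin{equation}\label{eq:b}
\|\mathbf b(\omega_j)\|^2=\frac{n}{J^2}(1+\beta\cot^2\theta),\qquad\beta=(2-M/n)_+ .
\end{equation}

By (\ref{eq:Y}), the least squares error is $-\Re\sum_j\varepsilon_j\mathbf b(\omega_j)$ plus a negligible term, with $\varepsilon_j=\varepsilon(r_j,\omega_j)$. The projection does not increase the error and limits its norm to $2$. The negligible term therefore adds $O(1/K)$ to the root mean squared error.

Given the angles, the $\varepsilon_j$ are independent, so by (\ref{eq:e2}) the cross terms contribute $O(K^{-2})$ to the mean squared error. Each diagonal term is of the form
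\[
\|\Re(\varepsilon_j\mathbf b)\|^2=\tfrac12|\varepsilon_j|^2\|\mathbf b\|^2+\tfrac12\Re(\varepsilon_j^2\,\mathbf b^\top\mathbf b).
\]
The second part has mean $o(1/K)$, by (\ref{eq:e3}) with $\varphi=p(J\omega)\mathbf b^\top\mathbf b$. Summing the first parts using (\ref{eq:e1}) and (\ref{eq:b}) gives
\[
\E\|\hat F-F\|^2\leq(1+o(1))\frac{nV}{MK}\,\max_\theta\,p(\theta)(1+\beta\cot^2\theta).
\]
The substitution $x=\cot\theta$ shows that $1/(1+\beta\cot^2\theta)$ has average $1/(1+\sqrt\beta)$. Taking $p$ proportional to this function, with a continuous cut-off near $0$ and $\pi$, brings the maximum arbitrarily close to $1+\sqrt\beta$. Thus,
\begin{equation}\label{eq:upper1}
\boxed{\limsup_{N\to\infty}\ \Err_N(d,M)\ln N\leq(1+\sqrt\beta)\frac{nV}{M}} .
\end{equation}

\subsection{FEWER THAN $L_F$ POLES}\label{sub:few}
Let $0\leq M<n$ be even and $d\geq M+n$. Now $J=n/2$, the set $\mathcal S$ is uniformly distributed over the subsets of size $M/2$, and $\alpha$ is independent of $\mathcal S$ and uniform on $\{n,\dots,d-M\}$. Again $G\in\mathcal G(d,M)$.

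The series $-\ln(1-GF)$ and $GF$ agree below degree $2\alpha\geq\alpha+n$. By (\ref{eq:B}), the first $n$ coefficients of $B_j-1$ are $O(1/K)$. Hence (\ref{eq:negligible}) gives the preliminary estimate
\[
\tilde{\mathbf f}=[\hat\chi_\alpha\ \cdots\ \hat\chi_{\alpha+n-1}]^\top=\mathbf f+\mathbf c_\alpha+\text{negligible},\qquad
\mathbf c_\alpha=[c_\alpha\ \cdots\ c_{\alpha+n-1}]^\top .
\]
The estimator is the projection onto $\mathcal F$ of
\[
\tilde{\mathbf f}+\frac1J\Re\sum_{j\in\mathcal S}\big(Y_j-\mathbf e(\omega_j)^\top\tilde{\mathbf f}\big)\bar{\mathbf e}(\omega_j).
\]
By (\ref{eq:Y}) and (\ref{eq:e1}), its mean squared error is at most
\[
\E\Big\|\Big(I-\sum_{j\in\mathcal S}\Pi_j\Big)\mathbf c_\alpha\Big\|^2+o(1),\qquad
\Pi_j=\frac1J\Re\big(\bar{\mathbf e}(\omega_j)\mathbf e(\omega_j)^\top\big).
\]

For $\theta=\pi/2$, the points $e^{\pm\ii\omega_j}$ are the $n$ roots of $z^n=-1$. The $\Pi_j$ are then mutually orthogonal projections with sum $I$, and averaging over $\mathcal S$ gives $(1-M/n)\|\mathbf c_\alpha\|^2$. By continuity, this factor is approached when $p$ concentrates at $\pi/2$. As each $c_k$ occurs in at most $n$ of the vectors $\mathbf c_\alpha$, averaging over $\alpha$ results in
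\begin{equation}\label{eq:upper2}
\boxed{\Err_\infty(d,M)\leq\frac{(n-M)V}{d-M-n+1}} .
\end{equation}

\section{IDENTIFIABILITY}\label{sec:identifiability}
Section \ref{sub:fixed} recalls why randomisation is needed. A lower bound for all schemes is derived in Section \ref{sub:bound}. It is applied in Section \ref{sub:condition} to obtain the identifiability condition, and in Section \ref{sub:rate} to obtain the convergence rate.

\subsection{PRESCRIBED FORWARD PATHS}\label{sub:fixed}
If $G$ is not random, the pairs $(F,H)=(\delta,1)$ and $(F,H)=(0,1/(1-\delta G))$ generate the same signals. Both are admissible for a small $\delta>0$ that depends only on $\gamma$, $V$ and $\Gamma$. The worst-case error is then at least $\delta^2/4$ for all $d$, $M$ and $N$. This is the classical closed-loop ambiguity \cite{gustavsson}. It does not apply to a random $G$, because the second input model depends on $G$. A lower bound for random forward paths instead requires a single distribution of inputs that is difficult for every $G$.

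\subsection{LOWER BOUND FOR RANDOM FORWARD PATHS}\label{sub:bound}
Fix $0<V_0<V$. Unless stated otherwise, constants $C$ now depend only on $n$, $\gamma$, $V$ and $V_0$.

\subsubsection{PRIOR DISTRIBUTION}
Let $c_1,\dots,c_{N-1}$ be independent zero-mean normal variables with variances $v_k>0$, such that $\sum_kv_k\leq(V+V_0)/2$, and let $c_k=0$ for $k\geq N$. It will first be shown that
\begin{equation}\label{eq:admissible}
\mathbb P\big(\|h\|^2\geq V\ \text{or}\ \|H\|^2\geq e^V\big)\leq C\sum_kv_k^2 .
\end{equation}
For $\|h\|^2$, which has mean $\sum_kv_k$ and variance $2\sum_kv_k^2$, this is Chebyshev's inequality.

For $\|H\|^2$, let $\sigma(\omega)=\sum_kv_k\cos k\omega$. The Gaussian process $\ln|H(e^{\ii\omega})|^2$ has covariance $2\sigma(\omega-\omega')+2\sigma(\omega+\omega')$. Hence $T=e^{-\sigma(0)}\|H\|^2$ satisfies
\[
\E T=\av{e^{\sigma(2\omega)}},\qquad
\E T^2=\av{e^{\sigma(2\omega)+\sigma(2\omega')+2\sigma(\omega-\omega')+2\sigma(\omega+\omega')}},
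\]
the last average being over $\omega$ and $\omega'$. Both exponents have average zero, modulus at most $6V$, and mean square at most $18\sum_kv_k^2$. Both moments thus differ from $1$ by at most $C\sum_kv_k^2$, such that $\E(T-1)^2\leq C\sum_kv_k^2$. Since $\|H\|^2\geq e^V$ implies $T\geq e^{(V-V_0)/2}$, (\ref{eq:admissible}) follows.

Outside the event in (\ref{eq:admissible}), $H\in\mathcal H$. It can then even be replaced by an AR model. Indeed, the Taylor polynomials $D$ of $e^{-h}$ converge uniformly on the closed unit disc. For a sufficiently high degree, $1/D$ is therefore stable, belongs to $\mathcal H$, and has the same first $N$ coefficients as $H$.

Independently of $h$, the vector $\mathbf f$ is drawn with density $P_0(\mathbf f)=\delta^{-n}P_1(\mathbf f/\delta)$. Herein, $P_1$ is a fixed density whose square root is smooth and supported in the open unit ball. For $\delta\leq\gamma/\sqrt n$ this gives $F\in\mathcal F$, and $\int\|\nabla P_0\|^2/P_0\leq C\delta^{-2}$.

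\subsubsection{INFORMATION INEQUALITY}
For a power series $u=\sum_ku_kz^k$, let $\|u\|_v^2=\sum_{1\leq k<N}u_k^2/v_k$. Suppose that for every $G\in\mathcal G(d,M)$ there are smooth vector fields $\xi_1,\dots,\xi_t$ on $\|\mathbf f\|\leq\delta$, with values in the real polynomials of degree below $n$, such that
\begin{enumerate}
\item[(i)] $\xi_1(0),\dots,\xi_t(0)$ are orthonormal, and the first derivatives of the $\xi_j$ are bounded by $C$;
\item[(ii)] $\sum_j\|G\xi_j(\mathbf f)/(1-GF)\|_v^2\leq\mathcal I$, with $\mathcal I$ independent of $G$ and $\mathbf f$.
\end{enumerate}

Take any scheme, and project its estimate $\hat{\mathbf f}$ onto the ball of radius $\delta$. For $\mathbf f$ in this ball, the squared error does not increase and is at most $4\delta^2$. Condition on $G$, on $w$, and on any further randomness of the scheme, all of which are independent of $(\mathbf f,h)$. By (\ref{eq:chi}), $\hat{\mathbf f}$ is then a function of $\chi_1,\dots,\chi_{N-1}$.

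Let $P$ be the joint density of $\mathbf f$ and these coefficients. The derivative of $-\ln(1-GF)$ in the direction $\xi_j$ is $G\xi_j/(1-GF)$, such that
\[
\ell_j=\frac{\operatorname{div}_{\mathbf f}(P\xi_j)}{P}
=\frac{\operatorname{div}(P_0\xi_j)}{P_0}+\sum_{1\leq k<N}\frac{c_k}{v_k}\left[\frac{G\xi_j}{1-GF}\right]_k ,
\]
wherein $[\cdot]_k$ denotes the $k$th coefficient. The sum has mean zero given $\mathbf f$, so $\sum_j\E\ell_j^2\leq\mathcal I+C\delta^{-2}$. Integration by parts in $\mathbf f$ gives
\[
\E\big[\xi_j(0)^\top(\hat{\mathbf f}-\mathbf f)\,\ell_j\big]=\E\big[\xi_j(0)^\top\xi_j(\mathbf f)\big]\geq1-C\delta .
\]
Summing over $j$ and applying the Cauchy--Schwarz and Bessel inequalities shows that, for small $\delta$, the error averaged over the prior is at least $t^2(1-C\delta)^2/(\mathcal I+C\delta^{-2})$.

This bound is the same for every $G$, so the conditioning can be removed. The averaged error exceeds the worst-case error of the scheme by at most $4\delta^2$ times the probability in (\ref{eq:admissible}). Consequently,
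\begin{equation}\label{eq:lower}
\boxed{\Err_N(d,M)\geq\frac{t^2(1-C\delta)^2}{\mathcal I+C\delta^{-2}}-C\delta^2\sum_kv_k^2} ,
\end{equation}
and this remains true when $\mathcal H$ is restricted to its AR models.

\subsection{POLE-BASED CONDITION}\label{sub:condition}
Let $M<n$ and $L=d+n\geq4$. It will be shown that every forward path leaves $t=n-M$ directions of $\mathbf f$ poorly determined. In a first step, $G$ is bounded on a circle slightly outside the unit circle. In a second step, directions are constructed along which the closed-loop poles inside this circle do not move. In a third step, (\ref{eq:lower}) is applied.

\subsubsection{FORWARD PATH BOUND}
Write $\GD(z)=\prod_{j=1}^M(1-x_jz)$ with $|x_j|<1$. As $M<n$, there is an $R$ such that $1/R\in[1-2/L,\,1-1/L]$ has distance at least $1/(2nL)$ from every $|x_j|$. Then $R\leq1+4/L\leq2$.

The function $z^{-d}\GN(z)/\prod_j(1-\bar x_j/z)$ is analytic in $|z|\geq1$, including infinity, and has modulus $|G|\leq1$ on the unit circle. By the maximum principle,
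\[
|G(z)|\leq R^d\prod_j\frac{|z-\bar x_j|}{|1-x_jz|}\qquad(|z|=R).
\]
On this circle, $|1-x_jz|\geq1/(2nL)$ and $1-|x_j|\leq|1-x_jz|+4/L$. Hence both $R^2-1$ and $1-|x_j|^2$ are at most $C|1-x_jz|$. The identity
\[
|z-\bar x_j|^2=|1-x_jz|^2+(R^2-1)(1-|x_j|^2)
\]
and the bound $R^d\leq e^4$ now give
\begin{equation}\label{eq:Gbound}
|G(z)|\leq C\qquad(|z|=R),
\end{equation}
with $C$ independent of $G$ and $d$.

\subsubsection{POORLY DETERMINED DIRECTIONS}
By (\ref{eq:Gbound}), there is a $\delta_0>0$, depending only on $n$, such that $|GF|\leq1/2$ on $|z|=R$ for all complex $\mathbf f$ with $\|\mathbf f\|\leq2\delta_0$. By Rouch\'e's theorem, $\GD-\GN F$ and $\GD$ then have equally many zeros in $|z|<R$. Let $Q_{\mathbf f}$ be the polynomial with leading coefficient one whose zeros are these zeros of $\GD-\GN F$, counted with multiplicity. It is real for real $\mathbf f$.

The power sums of these zeros are contour integrals over $|z|=R$, so the coefficients of $Q_{\mathbf f}$ are holomorphic in $\mathbf f$. They are bounded by $3^M$. By Cauchy's estimate, their derivatives are bounded by $C$ for $\|\mathbf f\|\leq\delta_0$.

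Consider the $t$-dimensional space of polynomials $\GD U$ with $U$ real and $\deg U<n-M$. Since $Q_0$ divides $\GD$, an orthonormal basis of this space can be written as $Q_0U_1,\dots,Q_0U_t$. Long division by $Q_0$ shows that $\|U_j\|\leq C$. The fields
\[
\xi_j(\mathbf f)=Q_{\mathbf f}U_j
\]
therefore satisfy (i) for $\delta\leq\delta_0$. By construction,
\[
u_{j,\mathbf f}=\frac{G\xi_j(\mathbf f)}{1-GF}=\frac{\GN Q_{\mathbf f}U_j}{\GD-\GN F}
\]
is analytic in $|z|\leq R$. For $\mathbf f=0$, it is a polynomial of degree below $L$, with $\|u_{j,0}\|\leq\|G\|_\infty\|\xi_j(0)\|\leq1$. For $\|\mathbf f\|\leq\delta$, (\ref{eq:Gbound}) gives $|u_{j,\mathbf f}-u_{j,0}|\leq C\delta$ on $|z|=R$. By Parseval's identity,
\begin{equation}\label{eq:decay}
\sum_kR^{2k}\,[u_{j,\mathbf f}-u_{j,0}]_k^2\leq C\delta^2 .
\end{equation}

\subsubsection{ERROR FLOOR}
For $\delta\leq(V-V_0)/2$, choose the variances
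\[
v_k=\frac{V_0}{L}\,\mathbf 1_{\{k\leq L\}}+\frac\delta L\Big(1-\frac1L\Big)^{2k},
\]
which do not depend on $G$. They satisfy $\sum_kv_k\leq V_0+\delta$ and $\sum_kv_k^2\leq V^2/L$. Moreover, $1/v_k\leq L/V_0$ for $k\leq L$, and $1/v_k\leq LR^{2k}/\delta$ for all $k$. With (\ref{eq:decay}),
\[
\|u_{j,\mathbf f}\|_v\leq\|u_{j,0}\|_v+\|u_{j,\mathbf f}-u_{j,0}\|_v\leq\sqrt L\,\big(V_0^{-1/2}+C\sqrt\delta\big).
\]
Hence (\ref{eq:lower}) yields, for every $N$,
\[
\Err_N(d,M)\geq\frac{t^2(1-C\delta)^2}{tL\big(V_0^{-1/2}+C\sqrt\delta\big)^2+C\delta^{-2}}-\frac{C\delta^2}{L}.
\]
Letting $N\to\infty$, $d\to\infty$, $\delta\to0$ and $V_0\to V$, in this order, gives
\[
\liminf_{d\to\infty}\ d\,\Err_\infty(d,M)\geq(n-M)V .
\]
In particular, $\Err_\infty(d,M)$ is positive for large $d$, and by monotonicity for every $d$. For even $M$, the bound matches (\ref{eq:upper2}). Conversely, (\ref{eq:upper1}) with $n$ poles gives $\Err_\infty(d,M)=0$ whenever $M\geq n$ and $d>n$. The following has thus been proved.

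\begin{theorem}\label{th:condition}
Consider the model of Section \ref{sec:model}, with $L_F$ even. For $d>L_F$, the feedback path is uniformly identifiable if and only if
\begin{equation}\label{eq:condition}
\boxed{L_{\GD}>L_F} .
\end{equation}
This condition is necessary for every $d$. If it fails and $M=L_{\GD}-1$ is even, then
\begin{equation}\label{eq:floor}
\boxed{\lim_{d\to\infty}d\,\Err_\infty(d,M)=(L_F-M)V} .
\end{equation}
\end{theorem}

\subsection{CONVERGENCE RATE}\label{sub:rate}
It will now be shown that the rate in (\ref{eq:upper1}) cannot be improved. Let $d$ and $M\geq1$ be fixed, with $L=d+n$ and $K=\ln N$. Constants may here also depend on $d$ and $M$. Choose $t=n$, the constant fields $\xi_j=z^{j-1}$, and
\[
v_k=K^{-3/4}\quad(k\leq L),\qquad v_k=\frac{V_0}{(k-L)K}\quad(L<k<N).
\]
Then $\sum_kv_k\to V_0$ and $\sum_kv_k^2=O(K^{-3/2})$, and
\begin{equation}\label{eq:vnorm}
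\|u\|_v^2\leq K^{3/4}\|u\|^2+\frac{K}{V_0}\|u\|_*^2,\qquad\|u\|_*^2=\sum_{k>L}(k-L)u_k^2 .
\end{equation}

The quantity $\|u\|_*$ is the Frobenius norm of the Hankel matrix $(u_{L+i+k-1})_{i,k\geq1}$. Up to the order of its columns, this is a submatrix of the doubly infinite convolution matrix of $u$. Its operator norm is therefore at most $\|u\|_\infty$, and $\|u\|_*^2$ is at most its rank times $\|u\|_\infty^2$. This is applied to both terms of
\[
\frac{G\xi_j}{1-GF}=z^{j-1}G+\frac{z^{j-1}G^2F}{1-GF}.
\]
Beyond index $L$, the coefficients of the first term obey the recursion defined by $\GD$. Each row of its Hankel matrix after the $M$th is thus a combination of the preceding $M$ rows, such that $\|z^{j-1}G\|_*^2\leq M$. The second term has peak gain at most $C\delta$. It is rational with numerator and denominator degrees at most $C$, so its Hankel rank is at most $C$ by the same argument.

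By (\ref{eq:vnorm}), condition (ii) holds with
\[
\mathcal I=CK^{3/4}+\frac{nK}{V_0}\big(\sqrt M+C\delta\big)^2 .
\]
Substituting this in (\ref{eq:lower}) and letting $N\to\infty$, $\delta\to0$ and $V_0\to V$ gives $\liminf_NK\Err_N\geq nV/M$. Together with (\ref{eq:upper1}), this proves the following.

\begin{theorem}\label{th:rate}
Consider the model of Section \ref{sec:model}, with $L_F$ and $M$ even and $d>M\geq L_F$. As $N\to\infty$,
\[
1-o(1)\leq\frac{M\ln N}{L_FV}\,\Err_N(d,M)\leq1+\sqrt{(2-M/L_F)_+}+o(1).
\]
In particular, for $M\geq2L_F$,
\begin{equation}\label{eq:rate}
\boxed{\lim_{N\to\infty}\Err_N(d,M)\ln N=\frac{L_FV}{M}} .
\end{equation}
\end{theorem}

\section{DISCUSSION}\label{sec:discussion}
\subsection{RELATION TO EXISTING CONDITIONS}
By the remark following (\ref{eq:lower}), both theorems remain true if the input is known to be AR, as long as its order is unrestricted. They therefore describe what is left of (\ref{eq:old}) when $L_A$ is unbounded. The lower bounds cover the offline 2ch-AFC with any rule for selecting $L_A$, as well as every other estimator that operates on the same loop.

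In \cite{roebben}, the numerator part of (\ref{eq:old}) is preferred on practical grounds. Without a bound on $L_A$, only the denominator part survives, and (\ref{eq:condition}) is exactly that part evaluated at $L_A=1$. A longer numerator lowers the floor (\ref{eq:floor}) but does not remove it, and it does not change the limit (\ref{eq:rate}).

For $M=0$, the forward path of Section \ref{sub:few} is a random pure delay. By (\ref{eq:floor}), no distribution of FIR filters with the same length and peak gain has an asymptotically lower worst-case floor. Each additional pair of poles removes a fraction $2/L_F$ of this floor, until none is left.

\subsection{INDIVIDUAL INPUT RECORDS}
The estimators do not depend on the input being Gaussian. Let $s[0],\dots,s[N-1]$ be a deterministic record, chosen without knowledge of $G$, with $|s[k]|\leq1$ and $|s[0]|\geq1/N$. Let $S(z)=\sum_{k<N}s[k]z^k$, and assume that the variance of $\ln|S(\rho e^{\ii\omega})|$ over $\omega$ is at most $V/2$. Then
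\[
\ln|S(\zeta)|=\mu+\Re h(\zeta),\qquad\sum_kc_k^2\rho^{2k}\leq V,
\]
for a suitable $h$, and $\mu\geq-K$ by Jensen's formula.

When the record is continued by zeros, (\ref{eq:split}) holds with $\nu=0$. In (\ref{eq:eta0}), $|m[k]|\leq\sqrt N/(1-\gamma)$, and the second term is at most $(|h(\zeta)|-K^2/2)_+$ for large $N$. Hence (\ref{eq:eta}) still holds, and the rest of Section \ref{sec:algorithm} applies. The error bounds in (\ref{eq:upper1}) and (\ref{eq:upper2}) are thus also achieved uniformly over such records, with the expectation taken over $G$ alone.

\subsection{LIMITATIONS}
The exact constant in Theorem \ref{th:rate} is not determined for $L_F\leq M<2L_F$, and the constants in both theorems are given only for even $M$. They are asymptotic for fixed $L_F$, and no simulations are reported. The poles of (\ref{eq:G}) approach the unit circle as $N$ grows, and the effect of the resulting ringing on sound quality is not studied. Finally, the lower bounds concern stationary linear loops. They do not apply to probe signals, time-varying forward paths, or a canceller that is updated inside the loop.

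\section{CONCLUSION}\label{sec:conclusion}
Feedback path identification with a randomly drawn stationary forward path has been studied for Gaussian inputs of bounded power and cepstral energy, an even feedback path length, and a loop gain below one. In this setting, no bound on the AR model order is needed. For a sufficiently long numerator, uniform identifiability holds exactly when the forward path may have at least as many poles as the feedback path has coefficients. With fewer poles, every estimator has an error floor that is inversely proportional to the numerator degree. With enough poles, random all-pass filters remove this floor, but no estimator can make the worst-case error decrease faster than $1/\ln N$. In the regime of (\ref{eq:rate}), halving the error asymptotically requires squaring the record length.

\end{document}
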